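# THE CLUSTER PROBLEM AND THE ARITHMETIC OF THE MINIMUM VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether interval branch and bound leaves a cluster of boxes around a minimizer depends on how the objective is written. We ask when rewriting can remove the cluster. Let $f$ be a polynomial in $n$ variables over a field $K\subset\mathbb R$, whose global minimizer on a rational cube is unique and interior. Consider natural interval extensions, without rounding, of arithmetic formulas with constants in $K$. If the minimum value is not in $K$, every formula leaves at least a constant times $\epsilon^{-n/2}$ boxes of width $\epsilon$. If the minimum value is in $K$ and is used as the bound in the midpoint test, some formula leaves, for small $\epsilon$, only the boxes containing the minimizer. That formula may have a denominator vanishing at the minimizer. No division is needed if $n\le2$ or the Hessian is nonsingular, but for $n=3$ a vanishing denominator can be unavoidable.

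*Key words and phrases.* cluster problem, natural interval extension, midpoint test, field of constants, sums of squares.

## 1. Introduction and Basic Concepts

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathbf X, \tag{1}$$

where $\mathbf X\subset\mathbb R^n$ is a cube with rational vertices and $f$ is a polynomial with coefficients in a subfield $K$ of $\mathbb R$. The main case is $K=\mathbb Q$. Throughout, we assume that the global minimizer $x^*$ is unique and lies in the interior of $\mathbf X$. We write $f^*=f(x^*)$.

Kearfott and Du [8] showed that bisection with the midpoint test can leave about $\epsilon^{-1/2}$ intervals of width $\epsilon$ around $x^*$ when the interval extension is of first order. Their first experiment uses the formula $x(x-2)+1$. The same function written as $(x-1)^2$ produces no cluster. Which objectives can be repaired in this way?

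We show that the answer depends on whether $f^*$ belongs to $K$. It does not matter whether the coordinates of $x^*$ do.

The analysis in [8] was extended to several variables and sharpened in [5], [11], [15], and carried over to constrained problems in [7]. Those estimates start from a given bounding scheme and its order of convergence. Our lower bounds hold for all formulas for $f$.

The closest results about all formulas concern range enclosure. Hertling [6] showed that the four basic interval operations cannot in general give an order above two. Kosheleva, Kreinovich and Sriboonchitta [9] identified a simplest polynomial whose range no formula gives exactly. We take from that line of work the observation that rational operations cannot return an irrational endpoint. That observation gives no lower bound on the error, and Theorem 1 below shows that the error is of first order. A related question for rounded arithmetic is studied in [4].

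**Formulas.**

A *$K$-formula* is a finite expression built from the variables and constants in $K$ by $+,-,\times,/$ and powers $u^k$ with integer $k\ge2$. It is a formula *for $f$* if it is defined on a dense subset of $\mathbf X$ and equals $f$ at every point of $\mathbf X$ where it is defined. It is *regular* if it is defined on all of $\mathbf X$.

The *natural extension* $\mathbf F$ replaces each operation by the smallest closed interval containing all its values on the argument intervals. Points where an operation is undefined are ignored, so that $[0,1]/[0,1]=[0,\infty)$. There is no rounding. The extensions of subformulas $u,v$ are written $\mathbf U,\mathbf V$, and lb denotes the lower endpoint of an interval. Boxes have nonempty interior unless stated otherwise.

We use two standard facts [10]. First, $\mathbf F$ is monotone under inclusion. Second, $\mathbf F(\mathbf Y)$ shrinks to $f(x)$ as $\mathbf Y$ shrinks to $x$, uniformly on compact sets where the formula is defined.

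**The midpoint test.**

The algorithm of [8] discards a box $\mathbf Y$ when $\operatorname{lb}\mathbf F(\mathbf Y)>\tilde f$, where $\tilde f\ge f^*$ is the current upper bound. We say that $\mathbf Y$ *survives* if

$$\operatorname{lb}\mathbf F(\mathbf Y)\le f^*.$$

Neither a surviving box nor any box containing it is ever discarded. If $\tilde f=f^*$, as is assumed in [8, Theorem 1], all other boxes are discarded.

For $\epsilon$ equal to $2^{-k}$ times the side of $\mathbf X$, divide $\mathbf X$ into cubes of side $\epsilon$. Let $N(\epsilon)$ be the number of these that survive. A formula is *cluster-free* if every sufficiently small surviving box in $\mathbf X$ contains $x^*$. In that case $N(\epsilon)\le2^n$ for small $\epsilon$.

## 2. The cluster problem under rewriting

Consider three objectives on $[0,2]$. The first two have cluster-free formulas with rational constants:

$$x^3-3x=(x+2)(x-1)^2-2,\qquad x^4-4x^2=(x^2-2)^2-4.$$

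The first formula is a higher order centered form in the sense of [1]. The second works although $x^*=\sqrt2$ is irrational. The third objective is $x^3-2x$, with $f^*=-\frac49\sqrt6$. It has no such formula.

To see why, give each occurrence of $x$ its own variable. Then $x^3-2x$ becomes $z_1^3-2z_2$, and $\mathbf F(\mathbf Y)$ is the exact range of this function on $\mathbf Y\times\mathbf Y$. For any regular formula, the overestimation near $x^*$ is of first order unless the function obtained in this way has a critical point at $(x^*,\dots,x^*)$.

Now a sum of functions of disjoint variables is critical only where both terms are. A product is critical only where both factors are, or where one vanishes. Quotients and powers behave similarly. So all critical values lie in the field of constants.

The proof of Theorem 1 gives a version of this argument that also allows vanishing denominators.

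## 3. Analysis of the cluster problem

A *weighted sum of squares over $K$* is a finite sum $\sum b_js_j^2$ with positive $b_j\in K$. We use the following two published results.

**(A)** (Stengle [14].) Let $\ell_1,\dots,\ell_r\in K[x]$. Let $T$ be the set of finite sums of terms $bs^2\prod_{j\in J}\ell_j$, with $0<b\in K$, $s\in K[x]$ and $J\subset\{1,\dots,r\}$. If $G\in K[x]$ is nonnegative wherever all the $\ell_j$ are, then $\sigma G=G^{2k}+\sigma'$ for some $\sigma,\sigma'\in T$ and $k\ge0$. The case $r=0$ gives Artin's theorem: a polynomial in $K[x]$ that is nonnegative on $\mathbb R^n$ is a weighted sum of squares in $K(x)$.

**(B)** (Scheiderer [12, Theorem 4.8]; see [2, Lemma 1.1 and Theorem 1.4].) In a two-dimensional regular local ring containing $1/2$, an element that is a sum of squares in the fraction field is a sum of squares in the ring.

**A sufficient condition for a formula to be cluster-free.**

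**Lemma 1.** *Let $p\in K[t]$ and $\xi\in\mathbb R$, with $p'(\xi)\ne0$. Then $p$ has a division-free $K$-formula whose natural extension gives the exact range on all intervals in some neighborhood of $\xi$.*

*Proof.* We use induction on the degree. Degree one is clear.

Suppose first that $p''(\xi)\neq0$. For rational $a\ne\xi$, write $p=p(a)+(t-a)q$. As $a\to\xi$, we have $q(\xi)\to p'(\xi)$ and $q'(\xi)\to p''(\xi)/2$. Choose $a$ close to $\xi$, on the side for which $(\xi-a)q(\xi)q'(\xi)>0$.

By induction, $q$ has a formula that is exact near $\xi$. Near $\xi$, the functions $|t-a|$ and $|q|$ are positive and monotone in the same direction. Their extreme values on an interval therefore occur at the same endpoints, and the interval product is exact.

If $p''(\xi)=0$, apply the first case to $p/2+\eta t^2$ and $p/2-\eta t^2$, with $\eta>0$ small and rational. These are monotone in the same direction near $\xi$, so their interval sum is exact. □

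The point $x^*$ is the only solution of a first order condition with parameters in $K$. By Tarski's principle [3], its coordinates are algebraic over $K$. Let $p_i=p_i(x_i)$ be the minimal polynomial of $x_i^*$ over $K$. Since $x_i^*$ is a simple root, Lemma 1 gives a formula $P_i$ for $p_i$ that is exact near $x_i^*$.

**Lemma 2.** *Suppose a formula for $f$ is defined on $\mathbf X\setminus\{x^*\}$ and has the form*

$$f^*+\sum_{i=1}^n a_i\cdot P_i^{2m}+\rho. \tag{2}$$

*Suppose the $a_i$ are division-free with $a_i(x^*)>0$, and the natural extension of $\rho$ is nonnegative on all boxes near $x^*$. Then the formula is cluster-free. Moreover, for some $\gamma>0$ and all boxes $\mathbf Y$ near $x^*$,*

$$\operatorname{lb}\mathbf F(\mathbf Y)\ge f^*+\gamma\operatorname{dist}(x^*,\mathbf Y)^{2m}. \tag{3}$$

*Proof.* Near $x^*$, the extensions of the $a_i$ are bounded below by a positive constant. Also $P_i$ is exact, and $|p_i(x_i)|$ is at least a positive constant times $|x_i-x_i^*|$. This gives (3). Outside any neighborhood of $x^*$, the function $f-f^*$ has a positive lower bound, so by uniform convergence no sufficiently small box survives there. □

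**Major theorems and some corollaries.**

**Theorem 1.** *Suppose $f^*\notin K$. For every $K$-formula for $f$, regular or not, there is a $\gamma>0$ such that*

$$N(\epsilon)\ge\gamma\,\epsilon^{-n/2}$$

*for all small $\epsilon$. If $K$ is closed under real roots, this remains true when the formula may also contain real roots $u^{1/k}$.*

*Proof.* Consider points $c=x^*+\tau\theta$, where $0<\tau\le\tau_0$ and $\theta$ lies in a closed ball $B$ inside the unit ball. Let $\mathbf Y$ be the cube with center $c$ and side $\epsilon$, where $0<\epsilon\le\tau^{3/2}$. Finitely many times, we will decrease $\tau_0$ and replace $B$ by a smaller ball of positive radius.

*Step 1.* We can arrange that each subformula $v$ is defined at all these points $c$, and either vanishes at all of them or satisfies

$$v(c)=\tau^{a}A(\theta,\tau^{1/q}). \tag{4}$$

Here $a$ is rational, $q$ is a positive integer, and $A$ is analytic and nowhere zero on $B\times[0,\tau_0^{1/q}]$. We call $a$ the exponent of $v$.

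Indeed, a variable, or a sum or difference of such functions, has the form (4) with an analytic $A$ that may have zeros. If $A\not\equiv0$, divide out the highest possible power of $\tau^{1/q}$, and then shrink $B$ and $\tau_0$. The other operations preserve (4). Since the formula is defined on a dense set, no denominator vanishes identically and no radicand of an even root is negative.

*Step 2.* Call a nonvanishing subformula $v$ *rigid* if, as $\tau\to0$, $v(c)$ tends to a nonzero element of $K$ independent of $\theta$. Call it *wide* if there is a $\kappa>0$ such that

$$\mathbf V(\mathbf Y)\supset v(c)\,[1-\kappa\epsilon,\,1+\kappa\epsilon]$$

for all admissible $\theta,\tau,\epsilon$. We claim that every nonvanishing subformula is rigid or wide.

First, a subformula with exponent $a\ne0$ is wide. By (4), the derivative of $\log|v(c)|$ with respect to $\tau$ is $(a+o(1))/\tau$, uniformly in $\theta$. The two points $x^*+(\tau\pm\epsilon/2)\theta$ lie in $\mathbf Y$. Since $\epsilon/\tau\to0$, the values of $v$ at these points are

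$$v(c)\Bigl(1\pm(a+o(1))\frac{\epsilon}{2\tau}\Bigr).$$

The interval $\mathbf V(\mathbf Y)$ contains both values, so we may take $\kappa=1$ when $\tau_0$ is small.

We now use induction on the subformula. Nonzero constants are rigid, and variables are wide. A product, quotient, power or root of rigid arguments is rigid. If one argument is wide, so is the result: let that argument vary, and hold the other, if there is one, at its value at $c$.

It remains to treat $v=u_1\pm u_2$ with exponent $0$. Suppose one term, say $u_1$, is wide and has exponent at most $0$. Then $|u_1(c)|$ is bounded away from zero, $|v(c)|$ is bounded, and $\mathbf V(\mathbf Y)\supset\mathbf U_1(\mathbf Y)\pm u_2(c)$. So $v$ is wide.

Otherwise each term vanishes, is rigid, or has positive exponent. Each then tends to an element of $K$, and so does $v$. The limit is nonzero because the exponent is $0$, so $v$ is rigid. This proves the claim.

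*Step 3.* The whole formula tends to $f^*\notin K$. In particular $f^*\ne0$, and the formula is nonvanishing but not rigid. It is therefore wide. Since $\nabla f(x^*)=0$, there are $C,\kappa'>0$ with

$$\operatorname{lb}\mathbf F(\mathbf Y)\le f(c)-\kappa\epsilon|f(c)|\le f^*+C\tau^2-\kappa'\epsilon .$$

Put $\tau=\sqrt{\kappa'\epsilon/C}$. For small $\epsilon$ we have $\tau\le\tau_0$ and $\epsilon\le\tau^{3/2}$. Hence every grid cube with center in $x^*+\tau B$ survives. This ball has radius proportional to $\sqrt\epsilon$, so it contains at least $\gamma\epsilon^{-n/2}$ centers. □

**Theorem 2.** *Suppose $f^*\in K$.*

*(a) There is a cluster-free $K$-formula for $f$ that is defined on $\mathbf X\setminus\{x^*\}$.*

*(b) If $n\le2$, or if the Hessian of $f$ at $x^*$ is nonsingular, there is a cluster-free $K$-formula for $f$ without division. For a nonsingular Hessian, it can be chosen to satisfy (3) with $m=1$.*

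*Proof.* The only zero of $f-f^*$ in $\mathbf X$ is a zero of every $p_i$. By the Łojasiewicz inequality [3, §2.6], there are $m\ge1$ and $C>0$ with $\sum p_i^{2m}\le C(f-f^*)$ on $\mathbf X$. Choose a rational $\delta$ with $0<\delta<1/C$. Then

$$G=f-f^*-\delta\sum_i p_i^{2m}\in K[x]$$

vanishes at $x^*$ and is positive elsewhere on $\mathbf X$. If the Hessian of $f$ is nonsingular, we take $m=1$, and the Hessian of $G$ at $x^*$ is positive definite.

(a) Apply (A) to $G$ and the $2n$ linear inequalities defining $\mathbf X$. The identity $\sigma G=G^{2k}+\sigma'$ shows that $\sigma>0$ on $\mathbf X\setminus\{x^*\}$. Write $\sigma$ and $\sigma'$ as in the definition of $T$, and put

$$\rho=(G^{2k}+\sigma')/\sigma.$$

On boxes in $\mathbf X$, the extensions of the numerator and denominator are nonnegative. So is the extension of $\rho$. Lemma 2 applies with $a_i=\delta$.

(b) Put $L=K(x_1^*,\dots,x_n^*)$ and $z=x-x^*$. We first show that, in $L[[z]]$,

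$$G=\sum_j b_js_j^2+(\text{terms of degree}>2mn),\qquad 0<b_j\in L. \tag{5}$$

A series with positive constant term is that constant times a square. If $n=1$, then $G$ is such a series times an even power of $z$, which gives (5).

If the Hessian is nonsingular, write $G=\sum G_{ij}z_iz_j$, where the matrix $(G_{ij})$ is symmetric and is positive definite at $z=0$. Completing squares gives (5), because every pivot has a positive constant term.

Now let $n=2$. Choose $k$ with $2k>\max(2mn,\deg G)$. Since $G\ge0$ near $z=0$, the polynomial

$$\tilde G=G+M(z_1^2+z_2^2)^k$$

is nonnegative on $\mathbb R^2$ for a large integer $M$. By Artin's theorem, it is a weighted sum of squares in $L(z)$. Adjoin the square roots of the weights to $L$ to obtain a field $L'$. By (B), $\tilde G$ is a sum of squares in $L'[z]_{(z_1,z_2)}$, and hence in $L'[[z]]$.

The field $L'$ has an $L$-basis $\sqrt{d_1},\dots,\sqrt{d_r}$, with $d_1=1$ and $0<d_j\in L$, in which the product of two distinct basis elements has no component along $1$. Expand the squared series in this basis and take the component along $1$. This writes $\tilde G$ as a weighted sum of squares in $L[[z]]$, and proves (5). (Compare the trace argument in [13, §1].)

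It remains to remove the constants of $L$ from (5). Let

$$I=(p_1^{2m+1},\dots,p_n^{2m+1})\subset K[x].$$

The finite dimensional algebra $K[x]/I$ splits as $A\times A'$, where $A$ is its local factor at the maximal ideal $\mathfrak m$ of polynomials vanishing at $x^*$.

The ring $K[x]/(p_1,\dots,p_n)$ is a product of fields, so the $p_i$ form a regular system of parameters of $K[x]_{\mathfrak m}$. In $L[[z]]$, each $p_i$ is $z_i$ times a unit. Both rings have residue field $L$. Thus Taylor expansion identifies the completion of $K[x]_{\mathfrak m}$ with $L[[z]]$, and

$$A\cong L[[z]]/(z_1^{2m+1},\dots,z_n^{2m+1}).$$

Choose $B_j,S_j\in K[x]$ with the same images in $A$ as $b_j,s_j$. Terms of degree greater than $2mn$ vanish in $A$, so $g=G-\sum B_jS_j^2$ has image $0$ in $A$.

Choose $e\in K[x]$ with image $(0,1)\in A\times A'$. Comparing the two components shows that $g\equiv(g+1-e)e^2\pmod I$. Hence, for some $r_i\in K[x]$,

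$$f=f^*+\sum_i(\delta+r_ip_i)\,P_i^{2m}+\sum_jB_jS_j^2+(g+1-e)\,e^2 .$$

At $x^*$, the coefficients of the even powers take the positive values $\delta$, $b_j$ and $1$. Their extensions are therefore positive on boxes near $x^*$, and Lemma 2 applies. □

**Corollary 1.** *The following are equivalent:*

1. *$f^*\in K$;*
2. *some $K$-formula for $f$, not necessarily regular, has $\liminf_{\epsilon\to0}\epsilon^{n/2}N(\epsilon)=0$;*
3. *some $K$-formula for $f$, not necessarily regular, is cluster-free.*

*If $n\le2$ or the Hessian at $x^*$ is nonsingular, the same equivalence holds for division-free formulas.*

**Corollary 2.** *Let $n=1$, and let $f\in\mathbb Q[x]$ have degree $d\ge3$. If $f'$ is irreducible over $\mathbb Q$, then every $\mathbb Q$-formula for $f$ has $N(\epsilon)\ge\gamma\epsilon^{-1/2}$ for some $\gamma>0$ and all small $\epsilon$.*

*Proof.* The point $x^*$ is a multiple root of $f-f^*$. If $f^*$ were rational, $(f')^2$ would divide $f-f^*$, which would give $2(d-1)\le d$. So Theorem 1 applies. □

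**Corollary 3.** *Let $f$ have rational coefficients. It has a cluster-free formula with rational constants and real roots, not necessarily regular, if and only if $f^*$ is expressible by real radicals.*

*Proof.* Apply Theorems 1 and 2 to the smallest subfield of $\mathbb R$ closed under real roots. Each element of that field is itself a formula with rational constants and real roots. □

We next show that Theorem 2(b) does not extend to degenerate minimizers in three variables. The construction adapts Straus's way of obtaining a local obstruction from a form that is not a sum of squares; see the introduction of [2].

**Theorem 3.** *Let $h$ be a nonzero nonnegative form of degree $2d\ge2$ in $n\ge2$ variables over $K$. On $\mathbf X=[-1,2]^n$, let*

$$f=h(x_1^2,x_2,\dots,x_n)+x_1^{4d+2}+\sum_{i\ge2}x_i^{2d+2}, \tag{6}$$

*so that $x^*=0$ and $f^*=0$. If $h$ is a weighted sum of squares of polynomials over $K$, then $f$ has a cluster-free $K$-formula without division. Otherwise, every regular $K$-formula for $f$ has $N(\epsilon)\ge\gamma\epsilon^{-1/2}$ for some $\gamma>0$ and all small $\epsilon$.*

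*Proof.* In the first case, insert the sum of squares in (6). Every term then has a nonnegative extension. If $0\notin\mathbf Y$, one of the last $n$ terms has a positive lower bound.

For the second case, fix a regular formula.

*Step 1.* Let $\theta,\tau$ be indeterminates. For a nonzero polynomial in $\theta,\tau$ over any field, consider its terms of lowest degree in $\tau$. Let lc be the coefficient of the one with lowest degree in $\theta$. Extend lc multiplicatively to rational functions, and order $R=K(\theta,\tau)$ by the sign of lc.

For any finite subset of $R$, there is a $\theta_0>0$ with the following property. For real $\theta$ in any compact subinterval of $(0,\theta_0]$, and all sufficiently small real $\tau>0$, the elements of the subset have the same signs as in $R$.

Evaluate the formula on the flat box

$$\mathbf Z=\{\theta\tau\}\times[-\tau^2,\tau^2]^{n-1}.$$

Because the formula is defined at $0$, no denominator interval contains $0$ when $\tau$ is small. The evaluation uses finitely many field operations and comparisons. So each subformula $v$ has endpoints $v^-,v^+\in R$ which give $\mathbf V(\mathbf Z)$ for all $\theta\in[\theta_0/2,\theta_0]$ and all small $\tau$, with a suitable $\theta_0$.

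*Step 2.* Take new indeterminates $y=(y_2,\dots,y_n)$, and substitute

$$x_1=\theta\tau,\qquad x_i=\theta^2\tau^2y_i\quad(i\ge2).$$

Each subformula becomes an element of $K(y)(\theta,\tau)$. Before substitution it is a quotient $P/Q$ of polynomials with $Q(0)\ne0$, and afterwards $\operatorname{lc}Q=Q(0)$. Hence every nonzero element of the $R$-algebra generated by the subformulas has its lc in $K[y]$.

Let $\mathcal C$ consist of $0$ and the elements whose lc is a weighted sum of squares in $K[y]$. Such coefficients cannot cancel, so $\mathcal C$ is closed under sums and products, and $\mathcal C\cap-\mathcal C=\{0\}$. It contains the nonnegative elements of $R$ and the squares of elements of the algebra just mentioned. We claim that, for every subformula $v$,

$$v-v^-\in\mathcal C\qquad\text{and}\qquad v^+-v\in\mathcal C. \tag{7}$$

This is clear for constants and for $x_1$. It holds for the other variables because $\operatorname{lc}(\tau^2\pm\theta^2\tau^2y_i)=1$. It is preserved by sums and differences. Without changing any interval, we may reduce the remaining operations to the following four.

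*Products.* If $u$ satisfies (7), then $u=\lambda_-u^-+\lambda_+u^+$ with $\lambda_\pm\in\mathcal C$ and $\lambda_-+\lambda_+=1$. To see this, take $\lambda_+=(u-u^-)/(u^+-u^-)$, or $\lambda_+=0$ if the endpoints coincide. Write $v$ in the same way with weights $\mu_\pm$. For $b\in R$,

$$uv-b=\sum_{i,j\in\{-,+\}}\lambda_i\mu_j\,(u^iv^j-b).$$

Taking for $b$ the least, and then the greatest, of the four endpoint products gives (7).

*Reciprocals.* After a change of sign, $u^->0$. Then $u=u^-+(u-u^-)\in\mathcal C$. Its lc is the nonzero constant $u(0)$, which must be positive, so $1/u\in\mathcal C$. Now use

$$\frac1u-\frac1{u^+}=\frac{u^+-u}{u^+u},\qquad \frac1{u^-}-\frac1u=\frac{u-u^-}{u^-u}.$$

*Squares.* The interval for $u^2$ is the interval for $u\cdot u$ intersected with $[0,\infty)$, and $u^2\in\mathcal C$.

*Odd powers.* For odd $k\ge3$, take $b=u^\pm$ in the identity

$$u^k-b^k=\frac{u-b}{2}\Bigl(u^{k-1}+b^{k-1}+(u+b)^2\sum_{i+j=(k-3)/2}u^{2i}b^{2j}\Bigr).$$

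The factor in parentheses lies in $\mathcal C$. This proves (7).

*Step 3.* If $f^-\ge0$ in $R$, then (7) gives $f\in\mathcal C$. By (6), $\operatorname{lc}f=h(1,y)$. So $h(1,y)$ is a weighted sum of squares of polynomials, necessarily of degree at most $d$. Homogenizing contradicts the hypothesis on $h$.

Therefore $f^-<0$, and $\operatorname{lb}\mathbf F(\mathbf Z)<0$ for all $\theta\in[\theta_0/2,\theta_0]$ and all small $\tau$. In each coordinate, $0$ lies one third or two thirds of the way along its grid interval. So if $\tau=\sqrt{\epsilon/3}$, each $\mathbf Z$ lies in a grid cube, and that cube survives. As $\theta$ varies, we obtain at least $\theta_0\tau/(2\epsilon)$ such cubes. □

Finally, we determine how far rewriting can reduce a cluster that it cannot remove. Given a regular formula, let $\hat f$ be the function obtained by giving each occurrence of a variable its own variable. For $x\in\mathbf X$, let $\hat x$ be the corresponding point with repeated coordinates. Put

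$$\Lambda(x)=\|\nabla\hat f(\hat x)\|_1,\qquad \Lambda=\Lambda(x^*).$$

We define the *length* of a $\mathbb Q$-formula recursively. A variable has length $1$, and a reduced fraction $a/b$ has length $1+\log_2\max(|a|,|b|)$. A binary operation has length $1$ plus the lengths of its arguments. The power $u^k$ has $k$ times the length of $u$.

**Theorem 4.** *Suppose the Hessian $H$ of $f$ at $x^*$ is nonsingular, and let $\omega_n$ be the volume of the unit ball. Every regular formula for $f$ satisfies*

$$\lim_{\epsilon\to0}\epsilon^{n/2}N(\epsilon)=\frac{\omega_n\Lambda^{n/2}}{\sqrt{\det H}}. \tag{8}$$

*Suppose also that $K=\mathbb Q$ and $f^*$ is irrational. Then there are $C_1,C_2>0$ such that, for all large integers $\ell$, the least value of $\Lambda$ among regular $\mathbb Q$-formulas for $f$ of length at most $\ell$ lies between $e^{-C_1\ell}$ and $e^{-C_2\ell}$.*

*Proof.* The first part is the volume count of [11] and [15], with the exact constant. For a small cube $\mathbf Y$ with center $c$ and side $\epsilon$, the interval $\mathbf F(\mathbf Y)$ is the range of $\hat f$ on the cube with center $\hat c$ and side $\epsilon$. Thus, uniformly in $c$,

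$$\operatorname{lb}\mathbf F(\mathbf Y)=f(c)-\tfrac12\epsilon\Lambda(c)+O(\epsilon^2).$$

Survival forces $|c-x^*|=O(\sqrt\epsilon)$. In that range, survival amounts to

$$(c-x^*)^TH(c-x^*)\le\epsilon\Lambda+O(\epsilon^{3/2}).$$

Counting grid centers in these ellipsoids gives (8).

For the second part, Theorem 1 and (8) show that $\Lambda>0$. By induction on the formula, $\hat f=P/Q$, where $P$ and $Q$ are integer polynomials and $Q(\hat x^*)\neq0$. Each has degree at most $\ell$, and the absolute values of its coefficients sum to at most $2^\ell$.

For some $j$, the number $\beta=(Q\,\partial_jP-P\,\partial_jQ)(\hat x^*)$ is nonzero. It lies in the fixed number field $\mathbb Q(x^*)$, and all its conjugates have modulus at most $e^{O(\ell)}$. Let $D$ be a positive integer such that every $Dx_i^*$ is an algebraic integer. Then $D^{2\ell}\beta$ is a nonzero algebraic integer, so its norm has modulus at least $1$. Hence $|\beta|\ge e^{-O(\ell)}$. Since $|Q(\hat x^*)|\le e^{O(\ell)}$, the lower bound follows.

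For the upper bound, write $f$ as its Taylor expansion about a point of $2^{-b}\mathbb Z^n$ nearest to $x^*$. This formula has length $O(b)$. Since $\nabla f(x^*)=0$, it has $\Lambda=O(2^{-b})$. □

**Remarks.**

*Remark 1.* The lower bounds hold for every upper bound $\tilde f\ge f^*$, whereas a cluster-free formula is guaranteed to clear the list only when $\tilde f=f^*$. For a nonsingular Hessian, the midpoint of a cube containing $x^*$ gives $\tilde f=f^*+O(\epsilon^2)$. By (3) with $m=1$, the formula of Theorem 2(b) then still leaves a bounded number of cubes.

*Remark 2.* Theorem 4 describes the effect of expanding about an approximate minimizer when $f^*$ is irrational. Additional digits reduce the constant in front of $\epsilon^{-n/2}$ exponentially, but the exponent $n/2$ does not change.

## 4. Examples

*Example 1.* For $x(x-2)+1$ on $[0,2]$, we have $\Lambda=2$ and $H=2$, so (8) gives $N(\epsilon)\sim2/\sqrt\epsilon$. Table 1 compares this with the counts published in [8, Table 1].

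| $\epsilon$ | $2^{-7}$ | $2^{-10}$ | $2^{-14}$ | $2^{-17}$ | $2^{-20}$ | $2^{-24}$ |
|---|---|---|---|---|---|---|
| count in [8] | 22 | 64 | 256 | 724 | 2048 | 8192 |
| $2/\sqrt\epsilon$ | 22.6 | 64 | 256 | 724.1 | 2048 | 8192 |

Table 1.

*Example 2.* Let $f=x^4-6x^2+4x$ on $[-3,3]$. The minimizer is the negative root of the irreducible cubic $x^3-3x+1$, and $f^*=3x^*-3(x^*)^2$. This number has degree three, and all its conjugates are real. By the classical *casus irreducibilis*, it is not expressible by real radicals. So every formula built from rational constants, arithmetic operations and real roots leaves at least $\gamma\epsilon^{-1/2}$ intervals.

*Example 3.* The Motzkin form is nonnegative but is not a sum of squares of real polynomials. Inserting it in (6) gives

$$f=y^4z^2+y^2z^4-3x^4y^2z^2+x^{12}+x^{14}+y^8+z^8\quad\text{on }[-1,2]^3 .$$

Every regular formula for this $f$ has an unbounded cluster, even with arbitrary real constants. By Theorem 2(a), a $\mathbb Q$-formula with a denominator vanishing at the origin has none.

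*Example 4.* Scheiderer [13, Theorem 2.1] gives a rational ternary quartic form that is a sum of squares over $\mathbb R$ but not over $\mathbb Q$. Positive rationals are sums of rational squares, so weights make no difference. For this form, (6) has rational coefficients, a rational minimizer and a rational minimum. It has a regular cluster-free formula with real constants, but none with rational constants.

## 5. Conclusions and future work

For problem (1), with a unique interior minimizer and the exact minimum as the bound in the midpoint test, rewriting over $K$ can remove the cluster exactly when $f^*\in K$. Division-free formulas suffice in one or two variables and at nondegenerate minimizers. At degenerate minimizers in three variables, the existence of a regular cluster-free formula already includes the question of whether a form is a weighted sum of squares over $K$.

Theorem 2 is an existence statement, and its construction uses $f^*$ and the minimal polynomials of the coordinates of $x^*$. The practical content lies in Theorem 1. When the minimum is irrational, no symbolic preprocessing with rational constants can replace centered forms or acceleration devices.

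Two questions remain open. The first is to characterize all degenerate objectives in three or more variables that have a regular cluster-free formula. The second is to bound the length of the formulas in Theorem 2.
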